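# Beyond the Top Eigenvalue: The Hessian Tail Measures Distance to Narrow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest Hessian eigenvalue at a minimum of a shallow ReLU network bounds a weighted norm of the second derivative of the learned function. We ask what the remaining eigenvalues say about that function, and show that they measure how many neurons it needs. For any data and any weights, a univariate network can be pruned to $O(k\log n)$ neurons, with mean absolute error on the $n$ training samples at most twice the sum of the eigenvalues beyond the $k$th. This width is optimal in order. With $d$-dimensional inputs the same bound holds for $\tilde O(dk)$ neurons. If the weights are balanced, then $\tilde O(k)$ neurons suffice in every dimension, with the error bound doubled. These bounds involve neither the size of the weights nor the original width. For data on a sphere we also prove a converse. It follows that SGD with a rank-$k$ preconditioner and a large step size is stable only at functions that are close to narrow networks.

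## 1 Introduction

An over-parameterized network can fit its training set in many ways, and the Hessian of the loss is a standard tool for telling these solutions apart. The Hessian, however, is defined in parameter space. Rescaling a neuron changes it without changing the predictor. A statement about its spectrum therefore describes the learned function only if it holds for every implementation of that function.

Mulayoff, Michaeli and Soudry [14] found such a statement for the top eigenvalue. They showed that an interpolating univariate ReLU network satisfies $1+2\int|f''|g\le\lambda_1$, where $g$ is a weight determined by the data. Since stochastic gradient descent (SGD) with step size $\eta$ is stable only if $\lambda_1\le 2/\eta$, large steps force smooth solutions. Later work extended this to multivariate inputs and noisy labels [8, 15, 17].

The rest of the spectrum is less well understood. Trained networks typically have a few large eigenvalues and a bulk of small ones [18], and the number of large ones is often read as an effective number of parameters [11]. It is not clear that this reading is justified in function space. Small eigenvalues describe infinitesimal perturbations, whereas deleting a neuron is a large move, and the Hessian need not control how large.

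Here we ask what the eigenvalues beyond the top $k$ say about the learned function. Our main result (see Theorem 1) is that every univariate network $f$ can be pruned to a network $h$ with $O(k\log n)$ neurons such that

$$\frac1n\sum_{j=1}^n|f(x_j)-h(x_j)|\;\le\;2\sum_{l>k}\lambda_l . \tag{1}$$

There are no assumptions on the data, the weights or the width. Earlier spectral pruning bounds [1, 20] multiply a norm of the weights by the *square root* of an eigenvalue. In (1) there is no norm, and the eigenvalues enter linearly. The gain comes from the fact that ReLU activation patterns are binary.

We extend (1) to every input dimension, prove a converse, and show that the factor $\log n$ is necessary. Thus the top of the spectrum controls the smoothness of the function, while the tail controls its width.

## 2 Minima stability and the Hessian tail

Consider a model $f_\theta$ trained on $n\ge2$ samples with the loss $\mathcal L(\theta)=\frac1{2n}\sum_j(f_\theta(x_j)-y_j)^2$. At a minimum with zero loss, around which the model is smooth, the Hessian equals

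$$H(\theta)=\frac1n\sum_{j=1}^n\nabla_\theta f_\theta(x_j)\nabla_\theta f_\theta(x_j)^T. \tag{2}$$

We use (2) as the definition of $H$ at every $\theta$.

### 2.1 The tail

**Definition 1** (Hessian tail). *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H(\theta)$. The $k$th tail is $T_k(\theta)=\sum_{l>k}\lambda_l$.*

We write $|\cdot|$ for the Euclidean norm. For a scalar or vector valued function $u$ of the sample index, let

$$\|u\|_1=\frac1n\sum_j|u(j)|,\qquad \|u\|_2^2=\frac1n\sum_j|u(j)|^2 .$$

For a subspace $V\subseteq\mathbb R^n$, let $Q_V$ be the orthogonal projection onto $V^\perp$, applied to vector valued functions coordinate by coordinate. The Eckart–Young theorem gives

$$T_k(\theta)=\min_{\dim V\le k}\|Q_V\nabla_\theta f_\theta\|_2^2 . \tag{3}$$

That is, the tail is small when all the tangent features are close to one $k$-dimensional space.

### 2.2 Stability with a low-rank preconditioner

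A known way to enlarge the step size is to damp a few sharp directions [10]. The update becomes $\theta_{t+1}=\theta_t-\eta P\nabla\hat{\mathcal L}_t(\theta_t)$, where $\hat{\mathcal L}_t$ is the loss on a batch of size $B$. Batches are drawn uniformly and independently. We call $P$ a *rank-$k$ preconditioner* if it is a fixed symmetric positive definite matrix with $\operatorname{rank}(P-I)\le k$. We measure stability in mean square, as in [22].

**Definition 2** (Mean-square stability). *A smooth zero-loss minimum $\theta^*$ is stable if the linearized dynamics*

$$\theta_{t+1}-\theta^*=\big(I-\eta P\nabla^2\hat{\mathcal L}_t(\theta^*)\big)(\theta_t-\theta^*)$$

*satisfy $\sup_t\mathbb E|\theta_t-\theta^*|^2<\infty$ for every $\theta_0$.*

Wu and Su [23] showed that stability of plain SGD bounds the trace of the Hessian. With a preconditioner, their bound becomes a bound on the tail (see proof in Appendix I).

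**Lemma 1** (Stability bounds the tail). *If $\theta^*$ is stable for SGD with some rank-$k$ preconditioner, then $T_k(\theta^*)\le 2B/\eta$.*

For this algorithm the step size alone no longer bounds $\lambda_1$. Its implicit bias has to be read from the tail.

## 3 The Hessian tail in function space

For $x\in\mathbb R^d$ write $\tilde x=(x,1)$. Let $\mathcal F_m$ be the set of functions

$$f_\theta(x)=\sum_{i}a_i\,\sigma(w_i^T\tilde x)+b,\qquad w_i\in\mathbb R^{d+1},$$

with at most $m$ terms in the sum, where $\sigma$ is the ReLU. We call $\theta$ *smooth* if $w_i^T\tilde x_j\neq0$ for all $i,j$. At other points we evaluate (2) with $\sigma'(0)=0$.

**Definition 3** (Distance to narrow networks). *For a function $u$ on the training set, let $E_m(u)=\inf_{h\in\mathcal F_m}\|u-h\|_1$. An $m$-neuron pruning of $\theta$ is a network with the same $w_i$ and $b$, and with new output weights of which at most $m$ are nonzero.*

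Throughout, $C$ denotes a universal constant and $k\ge1$. Our first result holds at every parameter vector, whether or not it is a minimum.

**Theorem 1** (Twice the tail). *For every dataset and every $\theta$, of any width, there is an $m$-neuron pruning $h$ of $\theta$ with*

$$\|f_\theta-h\|_1\le 2\,T_k(\theta),\qquad
m\le\begin{cases}Ck\log n, & d=1,\\ Cdk\log(2dk)\log n, & d\ge2.\end{cases} \tag{4}$$

In particular $E_m(f_\theta)\le2T_k(\theta)$. The left side depends only on the function, so the bound may be minimized over all implementations. The theorem also applies to the last hidden layer of a deep ReLU network with scalar output. Indeed, the matrix (2) for the last two layers is a principal submatrix of the full one, so by eigenvalue interlacing its tail is no larger.

A pruning may really need order $dk$ neurons (see Sec. 5.3). The dimension disappears if new neurons are allowed and the layers are balanced.

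**Theorem 2** (Dimension-free width). *Assume that $|w_i|\le\kappa|a_i|$ for all $i$. Then for every dataset, in every dimension,*

$$E_m(f_\theta)\le4\kappa\,T_k(\theta)\qquad\text{for some }\ m\le Ck\log(2k)\log n . \tag{5}$$

The assumption holds with $\kappa=1$ for interpolants of minimum parameter norm, and along gradient flow from a balanced initialization [3].

We next show that the implication can be reversed.

**Theorem 3** (Converse). *Let $x_1,\dots,x_n$ be distinct unit vectors with arbitrary labels $y$. Let $T_k^*$ be the infimum of $T_k(\theta)$ over smooth zero-loss minima of all widths. Then, for some $m$ as in (4),*

$$\tfrac12\,E_m(y)\;\le\;T_k^*\;\le\;2\sqrt2\,E_{\lfloor (k-1)/(d+1)\rfloor}(y). \tag{6}$$

So on the sphere, the smallest achievable tail and the best $L_1$ error of a narrow network agree up to constants, once the index is adjusted by factors of $d$ and logarithms.

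The factor $\log n$ cannot be removed, even if we allow arbitrary approximating networks and an arbitrarily large constant in place of $2$.

**Theorem 4** (The width is optimal). *Fix an integer $\Delta\ge5$ and an even $k$. For infinitely many $n$ there are $n$ samples in $[0,1]$ and a smooth zero-loss minimum $\theta$ such that*

$$E_m(f_\theta)>\frac{\sqrt\Delta}{96}\,T_k(\theta)\qquad\text{for all }\ m\le\frac{k}{12}\log_\Delta\frac nk . \tag{7}$$

Hence for $d=1$ and $k\le\sqrt n$, the width needed for an error of $O(T_k)$ has exact worst-case order $k\log n$.

Combining Theorem 1 with Lemma 1 gives the implicit bias of the algorithm of Sec. 2.2.

**Corollary 1** (Stable solutions are nearly narrow). *If $\theta^*$ is stable for SGD with a rank-$k$ preconditioner, step size $\eta$ and batch size $B$, then it has a pruning of the width in (4) whose mean absolute training error is at most $4B/\eta$.*

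The spectrum also certifies the test error of the pruned network (see proof in Appendix VI).

**Corollary 2** (Test error after pruning). *Let the samples be i.i.d. with $|y|\le1$. With probability at least $1-\beta$, the following holds for all $k$ and all zero-loss $\theta$ of any width. The pruning of Theorem 1, clipped to $[-1,1]$, has expected absolute error at most*

$$4T_k(\theta)+C\,\frac{d^2k\log^4n+\log(1/\beta)}{n}.$$

No such bound can hold for the unpruned network, since a neuron that is inactive on the training set does not affect $H$.

## 4 Proof outlines

Let $\sigma_i(j)=\sigma(w_i^T\tilde x_j)$ be the activation of neuron $i$, and let $\chi_i(j)\in\{0,1\}$ indicate whether $w_i^T\tilde x_j>0$. The tangent features are $\sigma_i$, $a_i\chi_i\tilde x$ and the constant $1$. Fix an optimal $V$ in (3), and write $Q=Q_V$ and $\delta_i=\|Q\chi_i\|_2\in[0,1]$. The last coordinate of $\tilde x$ is $1$, so $\delta_i\le\|Q(\chi_i\tilde x)\|_2$. Pairing the two layers of each neuron, as in [14], gives

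$$T_k(\theta)\ge\sum_i\Big(\|Q\sigma_i\|_2^2+a_i^2\|Q(\chi_i\tilde x)\|_2^2\Big)\ge2\sum_i\delta_i\,|a_i|\,\|Q\sigma_i\|_2 . \tag{8}$$

Carathéodory's theorem yields a $(k+1)$-neuron pruning with error at most $2\sum_i|a_i|\|Q\sigma_i\|_2$. The difficulty is to gain the additional factor $\delta_i$, which can be arbitrarily small.

### 4.1 Activation patterns near a subspace

The gain comes from the following fact: for binary vectors, being near a low-dimensional space forces low rank exactly (see proof in Appendix II).

**Lemma 2** (Rank of nearby patterns). *Consider $N$ neurons, possibly with repetitions, and let $\boldsymbol\chi(j)\in\{0,1\}^N$ be their activation pattern on sample $j$. Let $Z\subseteq\mathbb R^N$ be a subspace of dimension at most $k$. The patterns within distance $3/4$ of $Z$ span a space of dimension at most $r$, where $r=3k\ln(16N)$. If $d=1$, one may take $r=15k$.*

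We can therefore afford to be exact on all samples whose patterns are near $Z$. When the $\delta_i$ are small, few other samples remain.

### 4.2 One round of pruning

To treat both theorems together, we attach to each neuron a feature $\psi_i:[n]\to\mathbb R^p$ and a coefficient $v_i^*\in\mathbb R^p$, in one of two ways.

- **Case (a), for Theorem 1.** Let $p=1$. Pick any $\epsilon_i>\|Q\sigma_i\|_2$, and set $\psi_i=\sigma_i/\epsilon_i$, $v_i^*=\epsilon_ia_i$ and $\rho=k+(d+1)r$.
- **Case (b), for Theorem 2.** Let $p=d+1$. Pick any $\epsilon_i>\|Q(\chi_i\tilde x)\|_2$, and set $\psi_i=\chi_i\tilde x/\epsilon_i$, $v_i^*=\epsilon_ia_iw_i$ and $\rho=k+r$.

For coefficients $v=(v_i)$, define the function $F_v=\sum_i\langle v_i,\psi_i\rangle$ and the mass $M(v)=\sum_i|v_i|$. In both cases $\|Q\psi_i\|_2\le1$, and $f_\theta=F_{v^*}+b$ on the training set.

Let $N$ be the least positive integer with $N\ge576\rho$, where $r=r(N)$ is taken from Lemma 2. In case (a), $N=O(k)$ if $d=1$, and $N=O(dk\log(2dk))$ otherwise. In case (b), $N=O(k\log(2k))$.

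We first show that a randomly signed sum of neurons is small in $L_1$, up to a correction of small mass (see proof in Appendix III).

**Lemma 3** (Signed sums). *Let $i_1,\dots,i_N$ be neurons with $\delta_{i_s}\le\delta$, possibly with repetitions. Let $u_1,\dots,u_N\in\mathbb R^p$ be unit vectors, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. There are coefficients $c=c(\xi)$, supported on these neurons, such that*

$$\mathbb E\Big\|\sum_s\xi_s\langle u_s,\psi_{i_s}\rangle-F_c\Big\|_1\le\frac43N\delta,\qquad \mathbb E\,M(c)\le\sqrt{N\rho}. \tag{9}$$

Sampling neurons and symmetrizing turns this into a pruning step (see proof in Appendix IV). Write $I_\delta=\{i:\delta_i\le\delta\}$.

**Lemma 4** (One round). *Let $\delta>0$ and let $v$ be supported on $I_\delta$. There are $\hat v$, supported on at most $N$ neurons, and $c$, supported on $I_\delta$, such that*

$$\|F_v-F_{\hat v}-F_c\|_1+4\delta M(c)\le3\delta M(v). \tag{10}$$

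### 4.3 Combining the rounds

The leftover $F_c$ may still be wide, but it has less mass than $F_v$. We process the neurons in order of increasing $\delta_i$ and carry each leftover into the next round. The decrease in mass pays for the increase in $\delta$ (see proof in Appendix V).

**Lemma 5** (All rounds). *For every $v$ there is $\hat v$, supported on at most $CN\log n$ neurons, with*

$$\|F_v-F_{\hat v}\|_1\le4\sum_i\delta_i|v_i| . \tag{11}$$

*Proof of Theorem 1.* Apply Lemma 5 to $v^*$ in case (a). Then $F_{\hat v}+b$ is a pruning with error at most $4\sum_i\delta_i|a_i|\epsilon_i$. Let $\epsilon_i\downarrow\|Q\sigma_i\|_2$. By (8), this bound tends to a limit of at most $2T_k(\theta)$. On the training set, the prunings of a given width form a finite union of affine subspaces, so the smallest error is attained. $\square$

*Proof of Theorem 2.* Apply Lemma 5 to $v^*$ in case (b). As $\epsilon_i\downarrow\|Q(\chi_i\tilde x)\|_2$, the error bound tends to

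$$4\sum_i\delta_i|a_i||w_i|\,\|Q(\chi_i\tilde x)\|_2\le4\kappa\sum_ia_i^2\|Q(\chi_i\tilde x)\|_2^2\le4\kappa T_k(\theta).$$

It remains to implement each term $\chi_i\,u^T\tilde x$ of $F_{\hat v}$ with two neurons. Lower the bias in $w_i$ slightly, to get $w_i'$ with the same pattern and with $w_i'^T\tilde x_j\ne0$ for all $j$. For small $t>0$ and every $j$,

$$\chi_i(j)\,u^T\tilde x_j=t^{-1}\big[\sigma((w_i'+tu)^T\tilde x_j)-\sigma(w_i'^T\tilde x_j)\big]. \qquad\square$$

## 5 Extremal examples

### 5.1 Memorizing the residual

*Proof of Theorem 3.* The left inequality is Theorem 1. For the right one, take any network $h$ with at most $(k-1)/(d+1)$ neurons. After an arbitrarily small change of its biases we may assume that it is smooth. Let $e_j=y_j-h(x_j)$, and choose $\tau<1$ with $x_j^Tx_l<\tau$ for all $j\ne l$. For each $j$ with $e_j\ne0$, add the neuron

$$a_j\,\sigma\Big(s_j\,\frac{x_j^Tx-\tau}{1-\tau}\Big),\qquad s_j=\sqrt2\,|a_j|,\quad a_js_j=e_j .$$

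It is active on sample $j$ only, so the result is a smooth zero-loss minimum.

Let $V$ be spanned by the constant function and the coordinates of $\chi_i\tilde x$ for the neurons of $h$. Then $\dim V\le k$, and $V$ contains all tangent features of $h$. The $j$th added neuron contributes at most $(2a_j^2+s_j^2)/n=2\sqrt2|e_j|/n$ to (3). Hence $T_k\le2\sqrt2\|y-h\|_1$. $\square$

This also shows that $L_1$ is the right norm. Place $n$ points on the unit circle, give $s=\lfloor\sqrt n\rfloor$ of them alternating labels $\pm1$, and label the rest $0$. By (6), some minimum has $T_1\le3s/n$. A network with $m$ neurons changes sign $O(m)$ times along the circle. If $m=o(s)$, it therefore errs by at least $1$ on at least $s/4$ samples. Its $L_1$ error is at least $T_1/12$. For $p>1$ its $L_p$ error is at least $(s/4n)^{1/p}$, which eventually exceeds any constant multiple of $T_1$.

### 5.2 Data at many scales

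*Proof of Theorem 4.* Let $q=k/2$ and let $L$ be a multiple of $3$. For $0\le s<q$ and $1\le l\le L$, place $\Delta^l$ samples at $x_{s,l}=(s+\Delta^{-l})/q$. We call the samples with a common $s$ a group. Then $n\le k\Delta^L$. Take the labels from

$$f(x)=\sum_{s,l}\sigma\big(qx-s-2\Delta^{-l}\big).$$

No knot lies on a sample. Implement term $(s,l)$ with output weight $a>0$, where $a^2=\Delta^{1/2-l}$, and divide its inner weights by $a$.

*The tail is small.* Let $V$ consist of the functions that are affine on each group, so that $\dim V=k$. The tangent features of neuron $(s,l)$ are affine on every group other than $s$. On group $s$, put $z=qx-s$. There the activation differs from the affine function $z/a$ by $\min\{z,2\Delta^{-l}\}/a$, and

$$\sum_{t=1}^L\Delta^t\min\{\Delta^{-t},2\Delta^{-l}\}^2\le8\Delta^{-l-1}+2\Delta^{-l}<4\Delta^{-l}.$$

The neuron is active on at most $2\Delta^{l-1}$ samples of group $s$, and $|\tilde x|^2\le2$. Its contribution to (3) is therefore less than

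$$\frac1n\Big(\frac{4\Delta^{-l}}{a^2}+4\Delta^{l-1}a^2\Big)=\frac{8}{n\sqrt\Delta}.$$

Summing over the neurons gives $T_k<8qL/(n\sqrt\Delta)$.

*Narrow networks are far.* Consider the triples $x_{s,l-1},x_{s,l},x_{s,l+1}$ with $l=2,5,\dots,L-1$. They span $qL/3$ disjoint intervals. For each triple define

$$D(u)=\frac{u(x_{s,l-1})+\Delta\,u(x_{s,l+1})}{\Delta+1}-u(x_{s,l}).$$

This vanishes on affine functions and is nonnegative on convex ones. Keeping only term $(s,l)$ of $f$ gives $D(f)\ge\Delta^{-l}(\Delta-2)/(\Delta+1)\ge\Delta^{-l}/2$. If $h$ has no knot in the interval, then

$$\frac12\le\Delta^lD(f-h)\le\sum_{t=l-1}^{l+1}\Delta^t\,|f(x_{s,t})-h(x_{s,t})|.$$

The condition in (7) implies $m\le qL/6$. So any $h\in\mathcal F_m$ has no knot in at least $qL/6$ of the intervals, and $E_m(f)\ge qL/(12n)$. Comparing the two bounds proves (7). $\square$

Repeated inputs are not essential here. Both $T_k$ and the $L_1$ distance to affine functions on each triple vary continuously with the sample locations, so the strict inequality survives a small perturbation that makes the inputs distinct.

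### 5.3 Pruning needs the factor $d$

Let $d\ge2$. Take the points $z=(t,\omega)$, where $t\in[k]$ and $\omega\in\mathbb R^{d-1}$ is zero or a standard basis vector. Let $f$ be the sum of the $(d-1)k$ functions $\sigma(t-s+\frac12+\frac14\omega_\nu)$, for $s\in[k]$ and $\nu\in[d-1]$. Function $(s,\nu)$ is active exactly when $t\ge s$. Subtracting the values at $\omega=0$ shows that these functions are linearly independent on the data. Any pruning that drops one of them therefore has an error bounded away from zero.

Now use inputs $x=z/A^2$ and output weights $A$, and rescale the inner weights so that all the terms keep their values. The bias features depend only on $t$, so they lie in a $k$-dimensional space. All other tangent features are $O(1/A)$. Thus $T_k\to0$ as $A\to\infty$, and an error of $O(T_k)$ requires all $(d-1)k$ neurons.

## 6 Related work

The function-space analysis of minima stability for ReLU networks began with [14]. Nacson et al. [15] treated multivariate inputs, Qiao et al. [17] removed the interpolation assumption, and Liang et al. [8] showed that the resulting guarantees deteriorate with the dimension. These works use the top eigenvalue. Wu and Su [23] also used the trace and the Frobenius norm, which for isotropic data they showed to be equivalent to parameter norms. Our bounds discard the top $k$ eigenvalues, allow them to be arbitrarily large, and need no assumption on the data. Neurons that each memorize one sample, as in Sec. 5.1, were used by Wen et al. [21], and the constructions in [8] are related.

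The closest compression results are those of Bach [1] and Suzuki et al. [20]. They bound the $L_2$ error by a norm of the weights times $\sqrt\lambda$, at a width set by the degrees of freedom of the hidden-layer covariance at level $\lambda$. A norm is unavoidable in such a bound, because rescaling the neurons shrinks this covariance without changing the function. Theorem 1 removes both the norm and the square root by using the first-layer block of the Hessian as well. The two kinds of bound do not imply each other, and theirs can be smaller when the weights are moderate and the tail is large.

Hessian-based pruning goes back to [6] and relies on a local quadratic model of the loss, as does the analysis of pruning limits in [24]. Singh et al. [19] bounded the rank of the Hessian in terms of the architecture. Matveev et al. [12] compared pruning with the number of leading Hessian directions needed to recover a model's performance. The form of (1) resembles the "twice the sum of the tail" bound for model reduction of linear systems [4], although the proofs are unrelated.

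Several of our tools are classical. Sampling neurons in proportion to their mass is Maurey's method [16]. Reduction by Carathéodory's theorem is standard in quadrature [5]. Using an integer determinant to limit the number of small singular values is familiar from Lück's approximation theorem [9]. Writing a gated linear unit as a difference of two ReLUs appears in [13].

## 7 Conclusion

The Hessian eigenvalues beyond the top $k$ have a meaning that does not depend on the implementation. Their sum bounds the $L_1$ distance from the learned function to a narrow network, and for data on a sphere the converse holds as well. For univariate networks the required width has exact order $k\log n$. Two questions remain open in higher dimension: whether the factor $\log k$ is needed, and whether the dimension-free width of Theorem 2 is achievable without any balance condition.

## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

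[2] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[3] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[4] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 1984.

[5] S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

[6] Y. LeCun, J. Denker, S. Solla. Optimal brain damage. *NeurIPS*, 1989.

[7] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.

[8] T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. *NeurIPS*, 2025.

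[9] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *GAFA*, 1994.

[10] S. Ma, M. Belkin. Diving into the shallows: A computational perspective on large-scale shallow learning. *NeurIPS*, 2017.

[11] W. Maddox, G. Benton, A. G. Wilson. Rethinking parameter counting in deep models: Effective dimensionality revisited. arXiv:2003.02139.

[12] M. Matveev, P. Esser, A. Bharadwaj, L. Bushnaq, G. Kutyniok. Functional degeneracy in neural networks: Measurement and pruning. arXiv:2608.30741.

[13] A. Mishkin, A. Sahiner, M. Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022.

[14] R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: A view from function space. *NeurIPS*, 2021.

[15] M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. *ICLR*, 2023.

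[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

[17] D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. *NeurIPS*, 2024.

[18] L. Sagun, U. Evci, V. U. Güney, Y. Dauphin, L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454.

[19] S. P. Singh, G. Bachmann, T. Hofmann. Analytic insights into structure and rank of neural network Hessian maps. *NeurIPS*, 2021.

[20] T. Suzuki et al. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. *IJCAI*, 2020.

[21] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

[22] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.

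[23] L. Wu, W. J. Su. The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*, 2023.

[24] Q. Zhang, R. Zhang, J. Sun, Y. Liu. How sparse can we prune a deep network: A fundamental limit perspective. arXiv:2306.05857.

# Supplementary Material

## I Proof of Lemma 1

Let $g_j=\sqrt\eta\,P^{1/2}\nabla_\theta f_{\theta^*}(x_j)$ and $z_t=P^{-1/2}(\theta_t-\theta^*)$. Then $z_{t+1}=(I-A_t)z_t$, where $A_t=\frac1B\sum_jg_jg_j^T$ and the sum is over the batch. The second moment of $z_t$ evolves under the map

$$\mathcal S(\Sigma)=\mathbb E\big[(I-A_t)\Sigma(I-A_t)\big],$$

which is self-adjoint on symmetric matrices with the trace inner product. Stability implies that $\mathcal S^t(zz^T)$ is bounded for every $z$. The matrices $zz^T$ span the symmetric matrices, so all eigenvalues of $\mathcal S$ lie in $[-1,1]$. In particular $\langle I,\mathcal S(I)\rangle\le\langle I,I\rangle$, which reads

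$$\mathbb E\operatorname{tr}A_t^2\le2\,\mathbb E\operatorname{tr}A_t .$$

Let $\mu=\mathbb E\operatorname{tr}A_t=\frac1n\sum_j|g_j|^2=\eta\operatorname{tr}(PH)$. Dropping the nonnegative cross terms in $\operatorname{tr}A_t^2$ gives

$$\mathbb E\operatorname{tr}A_t^2\ge\frac1{Bn}\sum_{j=1}^n|g_j|^4\ge\frac{\mu^2}{B}.$$

Hence $\mu\le2B$. Finally, $P\succeq R$, where $R$ is the orthogonal projection onto $\ker(P-I)$. This kernel has codimension at most $k$, so $\operatorname{tr}(PH)\ge\operatorname{tr}(RH)\ge T_k(\theta^*)$ by Ky Fan's principle. $\square$

## II Proof of Lemma 2

Let $\Pi_Z$ be the orthogonal projection onto $Z$.

**General $d$.** Let the columns of $A\in\{0,1\}^{N\times\ell}$ be linearly independent patterns within distance $3/4$ of $Z$. Then $\det(A^TA)$ is a positive integer. Put

$$W=I-\Big(1-\frac1{16N}\Big)\Pi_Z ,$$

and write $A=OR$, where $O$ has orthonormal columns and $R$ is square. The eigenvalues of $O^TWO$ lie in $[1/(16N),1]$, and at most $k$ of them differ from $1$. Therefore

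$$\det(A^TWA)=\det(A^TA)\det(O^TWO)\ge(16N)^{-k}.$$

On the other hand, each column $u$ of $A$ satisfies

$$u^TWu=\frac{|\Pi_Zu|^2}{16N}+|u-\Pi_Zu|^2\le\frac1{16}+\frac9{16}=\frac58 .$$

Hadamard's inequality gives $\det(A^TWA)\le(5/8)^\ell$. Since $\ln(8/5)>1/3$, we get $\ell\le3k\ln(16N)$.

**The case $d=1$.** List the distinct patterns within distance $3/4$ of $Z$ as $u_0,\dots,u_\ell$, in order of increasing input. Each neuron switches at most once along the line. The consecutive differences are therefore nonzero integer vectors with disjoint supports.

It follows that the vectors $g_s=u_{3s}-u_{3s-3}$, for $1\le s\le\lfloor\ell/3\rfloor$, are orthogonal and satisfy $|g_s|^2\ge3$. Each is within distance $3/2$ of $Z$, so $|\Pi_Zg_s|^2/|g_s|^2\ge1/4$. By orthogonality these ratios sum to at most $\operatorname{tr}\Pi_Z\le k$. Thus $\lfloor\ell/3\rfloor\le4k$, and there are at most $12k+3\le15k$ patterns. $\square$

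## III Proof of Lemma 3

Stack the features of the $N$ neurons as

$$\boldsymbol\chi(j)=(\chi_{i_s}(j))_s\in\{0,1\}^N,\qquad\boldsymbol\psi(j)=(\psi_{i_s}(j))_s\in\mathbb R^N\otimes\mathbb R^p .$$

Then $\|Q\boldsymbol\chi\|_2^2\le N\delta^2$ and $\|Q\boldsymbol\psi\|_2^2\le N$.

The vectors $\boldsymbol\chi(j)-(Q\boldsymbol\chi)(j)$ are the rows of a matrix whose columns lie in $V$. They therefore span a space $Z$ of dimension at most $k$. Likewise, the vectors $\boldsymbol\psi(j)-(Q\boldsymbol\psi)(j)$ span a space $Z'$ of dimension at most $k$.

Call sample $j$ *regular* if $|(Q\boldsymbol\chi)(j)|\le3/4$. By Lemma 2, the patterns of the regular samples span a space $Y$ with $\dim Y\le r$.

Let $e_s$ be the standard basis of $\mathbb R^N$, and put $\hat u_s=e_s\otimes u_s$. These vectors are orthonormal. We claim that there is a subspace $U_1$, containing $\boldsymbol\psi(j)$ for every regular $j$, whose orthogonal projection $\Pi_1$ satisfies

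$$\sum_s|\Pi_1\hat u_s|^2\le\rho-k. \tag{S1}$$

- In case (a), $\boldsymbol\psi(j)=\sum_{\nu=1}^{d+1}\tilde x_{j,\nu}D_\nu\boldsymbol\chi(j)$, where $D_\nu=\operatorname{diag}(w_{i_s,\nu}/\epsilon_{i_s})$. Take $U_1=\sum_\nu D_\nu Y$. The sum in (S1) is at most $\dim U_1\le(d+1)r$.
- In case (b), $\boldsymbol\psi(j)=(D\boldsymbol\chi(j))\otimes\tilde x_j$, where $D=\operatorname{diag}(1/\epsilon_{i_s})$. Take $U_1=DY\otimes\mathbb R^p$. The sum in (S1) equals $\sum_s|\Pi_{DY}e_s|^2=\dim DY\le r$.

Let $\Pi$ be the orthogonal projection onto $U_1+Z'$, and let $\zeta=\sum_s\xi_s\hat u_s$. Since $\Pi-\Pi_1$ is an orthogonal projection of rank at most $k$, (S1) gives

$$\mathbb E|\Pi\zeta|^2=\sum_s|\Pi\hat u_s|^2\le\rho .$$

Define $c_i=\sum_{s:\,i_s=i}(\Pi\zeta)_s$, where $(\cdot)_s\in\mathbb R^p$ denotes the $s$th block. Then $M(c)\le\sqrt N\,|\Pi\zeta|$, which proves the second bound in (9).

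We have $F_c(j)=\langle\Pi\zeta,\boldsymbol\psi(j)\rangle$, so the function in the first bound is

$$G(j)=\langle\zeta,(I-\Pi)\boldsymbol\psi(j)\rangle .$$

If $j$ is regular, then $\boldsymbol\psi(j)\in U_1$ and $G(j)=0$. For any $j$, the definition of $Z'$ gives $(I-\Pi)\boldsymbol\psi(j)=(I-\Pi)(Q\boldsymbol\psi)(j)$. Hence $\mathbb E\,G(j)^2\le|(Q\boldsymbol\psi)(j)|^2$ by Bessel's inequality. Samples that are not regular have $|(Q\boldsymbol\chi)(j)|>3/4$, so in all cases

$$\mathbb E|G(j)|\le\frac43\,|(Q\boldsymbol\chi)(j)|\,|(Q\boldsymbol\psi)(j)|.$$

Averaging over $j$ and applying Cauchy–Schwarz gives $\mathbb E\|G\|_1\le\frac43\|Q\boldsymbol\chi\|_2\|Q\boldsymbol\psi\|_2\le\frac43N\delta$. $\square$

## IV Proof of Lemma 4

For a function $u$ on the training set, define

$$K(u)=\min_c\big\{\|u-F_c\|_1+4\delta M(c)\big\},$$

where $c$ ranges over coefficients supported on $I_\delta$. The minimum is attained, and $K$ is a seminorm.

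We may assume that $M=M(v)>0$. Draw $i_1,\dots,i_N$ independently, with probabilities $|v_i|/M$, and let $X_s=\langle v_{i_s}/|v_{i_s}|,\psi_{i_s}\rangle$. Then $\mathbb EX_s=F_v/M$. The symmetrization inequality, which holds for every seminorm, gives

$$\mathbb E\,K\Big(F_v-\frac MN\sum_sX_s\Big)\le\frac{2M}N\,\mathbb E\,K\Big(\sum_s\xi_sX_s\Big).$$

Apply Lemma 3 conditionally on the drawn neurons. Since $N\ge576\rho$, the right side is at most

$$\frac{2M}N\Big(\frac43N\delta+4\delta\sqrt{N\rho}\Big)=\delta M\Big(\frac83+8\sqrt{\frac\rho N}\Big)\le3\delta M .$$

Some draw does at least as well as the expectation. For that draw, let $\hat v$ be the coefficients of $\frac MN\sum_sX_s$, and let $c$ be the minimizer in $K(F_v-F_{\hat v})$. $\square$

## V Proof of Lemma 5

If $N\ge n$, choose a basis among the functions $\langle v_i,\psi_i\rangle\in\mathbb R^n$ for their span. This represents $F_v$ exactly with at most $n$ neurons. So assume that $N<n$.

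Let $\gamma_l=(4/3)^l\cdot3/(4\sqrt{nN})$, and let $L$ be the first index with $\gamma_L\ge1$. Then $L=O(\log n)$. Split $v=\sum_{l=0}^Lv^{(l)}$, where $v^{(0)}$ is supported on $\{\delta_i\le\gamma_0\}$ and, for $l\ge1$, $v^{(l)}$ is supported on $\{\gamma_{l-1}<\delta_i\le\gamma_l\}$.

**The lowest level.** If $\delta_i\le\gamma_0$, then $|(Q\chi_i)(j)|\le\sqrt n\,\gamma_0=3/(4\sqrt N)$ for every $j$. So for any list of $N$ such neurons, every sample is regular in the sense of Appendix III, and the matrix of patterns has rank at most $r<N$. It follows that the $\chi_i$ of the whole level span a space of dimension at most $r$.

In case (a), the $\sigma_i$ of this level then span a space of dimension at most $(d+1)r$, and we keep a basis among them. In case (b), we keep a basis among the $\chi_i$ and expand the others in it. Either way, $F_{v^{(0)}}$ is represented exactly by at most $N$ neurons.

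**The other levels.** Set $c^{(0)}=0$. For $l=1,\dots,L$, the coefficients $v^{(l)}+c^{(l-1)}$ are supported on $I_{\gamma_l}$. Lemma 4 with $\delta=\gamma_l$ gives

$$F_{v^{(l)}}+F_{c^{(l-1)}}=F_{\hat v^{(l)}}+F_{c^{(l)}}+R_l ,$$

where $\hat v^{(l)}$ uses at most $N$ neurons and $c^{(l)}$ is supported on $I_{\gamma_l}$. Since $4\gamma_l=3\gamma_{l+1}$, the error $R_l$ satisfies

$$\|R_l\|_1+3\gamma_{l+1}M(c^{(l)})\le3\gamma_lM(v^{(l)})+3\gamma_lM(c^{(l-1)}).$$

These inequalities telescope. On level $l$ we have $3\gamma_l<4\delta_i$, so

$$\sum_{l=1}^L\|R_l\|_1+3\gamma_{L+1}M(c^{(L)})\le4\sum_i\delta_i|v_i| . \tag{S2}$$

**The last leftover.** Let $c=c^{(L)}$, and assume that $c\ne0$. The function $(I-Q)F_c/M(c)$ is a convex combination of the functions $(I-Q)\langle c_i/|c_i|,\psi_i\rangle$, which lie in $V$. By Carathéodory's theorem there is $\hat c$, supported on at most $k+1$ neurons, with $M(\hat c)=M(c)$ and $(I-Q)F_{\hat c}=(I-Q)F_c$. Using $\|Q\psi_i\|_2\le1$,

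$$\|F_c-F_{\hat c}\|_1\le\|Q(F_c-F_{\hat c})\|_2\le2M(c)\le3\gamma_{L+1}M(c).$$

Let $\hat v$ be the sum of the lowest-level representation, all the $\hat v^{(l)}$, and $\hat c$. It uses at most $(L+2)N$ neurons, and (S2) gives (11). $\square$

## VI Proof of Corollary 2

We use two known results.

1. ReLU networks of bounded depth with $W\ge2$ parameters have pseudo-dimension $O(W\log W)$ [2].
2. Consider a class of $[0,2]$-valued functions with pseudo-dimension $D$. With probability at least $1-\beta$, the expectation of every member is at most twice its empirical mean plus $C(D\log n+\log(1/\beta))/n$ [7].

For $h\in\mathcal F_m$, the loss $(x,y)\mapsto|\operatorname{clip}(h(x))-y|$ is computed by a ReLU network of bounded depth with $O(md)$ parameters. Apply the two results to each $m\le n$, with confidence parameter $\beta/n$.

The claimed bound exceeds $2$, and is therefore trivial, if $dk>n$ or if the width bound in (4) exceeds $n$. Otherwise $m=O(dk\log^2n)$, and so $D\log n=O(d^2k\log^4n)$. Since $f_\theta$ interpolates the data and clipping does not increase the error, Theorem 1 bounds the empirical mean by $2T_k(\theta)$. $\square$
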